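# The Price of Navigation in Influence Graph Summarization: Tight Bounds for Cluster Trees and Flow Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—An influence graph summarization groups the nodes into $k$ clusters and displays $l$ flows among them. The TOPIC framework of Shi et al. serves every $k$ from one cluster tree, and every $l$ by filtering flows after the clusters are fixed. This paper determines, up to constant factors, how much flow rate the best method of this design must give up. Let level $k$ have at most $k$ clusters, for $3\le k\le K$, and put $m=\log K/\log\log K$. Against solving each setting separately, the worst-case loss factor is: 1) $\Theta(m)$ for a tree that shows $2k$ flows at level $k$, 2) $\Theta(m^2)$ for a single $K$-clustering filtered to every $l$, and 3) $\Theta(m^3)$ for a tree filtered to every $l$ at every level. The lower bounds hold on unweighted acyclic graphs of polynomial size, regardless of running time. The upper bounds are existence results for all nonnegatively weighted graphs without self-loops.**

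## I. Introduction

A reader of a large citation graph has two controls over its summary: the number of clusters $k$ and the number of displayed flows $l$. Influence Graph Summarization (IGS) asks for the picture with the largest total flow rate under both budgets. Recomputing this picture whenever a control moves would disorient the reader, because the clusters could change completely.

TOPIC [1] avoids this with two design decisions. Its dynamic update rule allows clusters only to split as $k$ grows, so all views come from one tree. It also chooses the clusters without reference to $l$, and then keeps the $l$ largest flows. Experiments support both decisions, but the guarantee on flow rate in [1] covers only a single $k$ with all $k^2$ flows kept. Could a better algorithm, with the same design, stay within a constant factor of the optimum in every view?

We show that none can, and we find the exact order of the loss. With $m=\log K/\log\log K$, there are three results. First (*stability*), the update rule costs $\Theta(m)$ at the budget $l=2k$ discussed in [1], even when that budget is known in advance. Second (*filtering*), fixing the clusters before $l$ is known costs $\Theta(m^2)$, even for one value of $k$. Third (*navigation*), the two decisions together cost $\Theta(m^3)$. Section IV proves the lower bounds, and Section V constructs clusterings that match them.

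## II. Related Work

Shi, Tong, Tang and Lin [2] introduced IGS and the strategy of clustering first and filtering afterwards. TOPIC [1], the closest work to ours, adds a spectral analysis and the update rule. It bounds the visual stability of a transition, and measures the accompanying loss of flow rate experimentally. Eiffel [3] develops the visualization further. The rate of a single flow is the directed density of Kannan and Vinay [4]. We know of no published worst-case bound on the three losses studied here.

For metric objectives, nested clusterings lose only a constant factor [5][6]. Arutyunova and Röglin [7] showed that this price of hierarchy is exactly $4$ for discrete $k$-center and $3+2\sqrt2$ for $k$-diameter. Constant ratios also hold for a broad class of incremental maximization problems [8]. Approximating all top-$l$ sums at once has been studied for resource allocation and clustering costs [9][10]. These results do not cover IGS, where splitting a cluster changes the number of flows as well as their rates.

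Several of our tools have earlier sources. Lemma 1 is a quantitative form of the asymmetry of random graphs [11], and our labels use the polynomial construction of limited independence [12]. Setting aside high-degree nodes before a random assignment, as in Lemma 5, is an idea used by Bhangale, Kopparty and Sachdeva [13]. The sorted blocks and matching in Lemma 6 follow Shmoys and Tardos [14].

## III. Preliminaries

### A. Key Notations and Concepts

A graph has link weights $a_{uv}\ge0$, not all zero, with $a_{vv}=0$. For nonempty node sets $S,T$, the *flow* $(S,T)$ has rate

$$r(S,T)=\frac{\sum_{u\in S,\,v\in T}a_{uv}}{\sqrt{|S||T|}}.$$

A *$k$-summarization* $M$ is a partition of the nodes into at most $k$ clusters. Write $F_l(M)$ for the sum of the $l$ largest rates among ordered pairs of its clusters, including pairs $(S,S)$. Let $\mathrm{OPT}(k,l)$ be the maximum of $F_l$ over all $k$-summarizations. A *cluster tree* is a sequence $M_3,\dots,M_K$ in which $M_k$ is a $k$-summarization and $M_{k+1}$ refines $M_k$. This is the update rule of [1].

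Logarithms are binary, $K$ is sufficiently large, $L=\log K$ and $m=L/\log L$. All implied constants are absolute.

### B. Navigation Problems

PROBLEM $e$, for $e=1,2,3$

**Given:** a graph and the bound $K$;

**Compute:** the object in row $e$ of Table I;

**By minimizing** its *loss*, the maximum of $\mathrm{OPT}(k,l)/F_l(M_k)$ over the settings in that row.

TABLE I. The three problems.

| $e$ | Object | Settings | Worst-case optimal loss |
|---|---|---|---|
| 1 | cluster tree | $3\le k\le K,\ l=2k$ | $\Theta(m)$ |
| 2 | one summarization $M_K$ | $k=K,\ 1\le l\le K^2$ | $\Theta(m^2)$ |
| 3 | cluster tree | $3\le k\le K,\ 1\le l\le k^2$ | $\Theta(m^3)$ |

The last column follows from two theorems.

*Theorem 1 (Lower Bound):* For each $e$ there is an unweighted acyclic graph with $O(K^6)$ nodes, all reachable from one source, on which every solution of Problem $e$ has loss $\Omega(m^e)$. This remains true if summarizations must have exactly $k$ clusters.

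*Theorem 2 (Upper Bound):* For each $e$ and every graph as in Section III-A, Problem $e$ has a solution with loss $O(m^e)$.

### C. Standard Tools

We use Hall's theorem, Birkhoff's theorem and the following inequalities.

- *Chernoff.* A binomial variable with mean $\mu$ exceeds $t\ge6\mu$ with probability at most $2^{-t}$.
- *Bounded differences* [15]. If changing the $i$th of several independent variables changes $f$ by at most $d_i$, then $\Pr[f\le\mathbb Ef-t]\le\exp(-2t^2/\sum d_i^2)$.
- *Matrix Bernstein* [16]. Let $Z$ be an $N\times N$ matrix with independent 0/1 entries and expected row and column sums at most $D$, where $D\ge\log N$. Then $\|Z-\mathbb EZ\|=O(\sqrt{D\log N})$ with probability $1-o(1)$.

## IV. Limits of Navigation

In this section we prove Theorem 1. The graph is a superposition of layers, each rewarding a different clustering at a different setting. Almost every node can serve at most two layers. The layers must therefore divide the nodes among themselves, and in Problems 2 and 3 they must also divide the clusters.

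### A. Construction

Let $N_0$ be the largest power of four that is at most $\sqrt K$ if $e=1,3$, or at most $K/3$ if $e=2$. Let $R$ be the least power of two that is at least $L^3$. Let $g$ be the largest integer with $\Lambda:=R^g\le N_0^{1/1000}$, so that $g=\Theta(m)$. Put $\delta=N_0^{-1/10}$.

Layers are indexed by $i=(i_1,i_2)\in[g]^2$. For $e=1,2$ we use only the indices with $i_1=i_2$. Set

$$N_i=N_0R^{i_1-i_2},\qquad E_i=N_0^{3/2}R^{2i_1},\qquad w_i=\begin{cases}(2R)^{i_1},&e=1,\\ R^{i_1-i_2}4^{i_1+i_2},&e=2,3.\end{cases}$$

Then $\Lambda^{-1}\le w_i\le\Lambda^2$, and both $E_i/N_i^2$ and $N_i/E_i$ are at most $N_0^{-0.49}$.

Each index $j$ also defines a *test* setting $(k_j,l_j)$. We take $l_j=E_j$, and $k_j=E_j/2$, $K$ or $3N_j$ for $e=1$, $2$ or $3$ respectively. Every test is a setting of Problem $e$ with $k_j\ge2N_j+1$. For $e=2,3$ we also have $k_j\le12N_j$.

*Lemma 1 (Rigid Layer):* For each $(N,E)=(N_i,E_i)$ there is an $N\times N$ 0/1 matrix $G=G_i$ with two properties.

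(i) $\|G-(E/N^2)J\|\le\delta^2E/N$, where $J$ is the all-ones matrix.

(ii) For all nonnegative $P,P'$ with row and column sums at most one,
$$\sum_{(a,b)\ne(a',b')}P_{aa'}P'_{bb'}G_{ab}G_{a'b'}\le\delta^2E.$$

*Proof:* See Appendix A.

Let the two *sides* $V_1,V_2$ be copies of the set of polynomials of degree at most two over the field of order $N_0^2$. Each side has $n_0=N_0^6$ nodes. Give each layer its own evaluation point, and map the field evenly onto $[N_i]$. This assigns a *label* $X_i(v)\in[N_i]$ to every node. On each side, the labels of a random node are uniform and 3-wise independent. For $u\in V_1$ and $v\in V_2$, define

$$A_i(u,v)=\frac{N_i}{n_0E_i}\,G_i\big(X_i(u),X_i(v)\big),\qquad A=\sum_iw_iA_i.$$

The entries of $n_0A$ lie in $[0,1]$. Include each link $u\to v$ independently with probability $n_0A(u,v)$, and add a source linked to all other nodes. By matrix Bernstein, some outcome has an adjacency matrix that, divided by $n_0$, is within $O(\sqrt{\log n_0/n_0})$ of $A$ in norm. This outcome is our graph.

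The norm bound also bounds the change in each flow rate. Every $F_{l_j}$ therefore changes by at most $1/N_0=o(w_j/g^3)$, and we may work with $A$ from now on.

For test $j$, cluster each side by $X_j$ and leave the source alone. By Lemma 1(i), $G_j$ has at least $E_j/2$ ones. Each gives a flow of rate at least $w_j/E_j$, so

$$\mathrm{OPT}(k_j,l_j)\ge w_j/2.\tag{1}$$

These clusters have far more than $K$ nodes each. Splitting off singletons to reach exactly $k_j$ clusters changes (1) only by a factor $1-o(1)$.

### B. Analysis of One Layer

Fix any solution, and write $M^j$ for the summarization it uses at test $j$. Drop the source and cut each cluster into its parts in $V_1$ and $V_2$. This decreases no $F_l$ and preserves nesting. Now $M^j$ has at most $k_j$ clusters on each side.

Let $\pi_{ij}(v)$ be the fraction of $v$'s cluster in $M^j$ that has label $X_i(v)$ in layer $i$. Call $v$ *aligned* with layer $i$ if $\pi_{ij}(v)>\delta^2$ for some test $j$.

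*Lemma 2 (Alignment):* On each side, at most $\delta^2n_0$ nodes are aligned with three or more layers.

*Proof:* See Appendix B.

Let $U_i$ consist of the nodes aligned with layer $i$ and with at most one other layer. Define the layer's share of the nodes and its share of the clusters by

$$p_i=\frac{|U_i|}{n_0},\qquad c_{ij}=\frac1{N_j}\sum_{S\in M^j}\frac{|S\cap U_i|}{|S|}.$$

Each node lies in at most two of the $U_i$. Hence

$$\sum_ip_i\le4,\qquad\text{and for }e=2,3,\quad\sum_ic_{ij}\le4k_j/N_j\le48.\tag{2}$$

*Lemma 3 (Layer Value):* Put $y=\sqrt{E_j/E_i}$ and $\nu=c_{ij}N_j/N_i$. Under $A_i$, any $l_j$ flows of $M^j$ have total rate at most

$$\min\{\,y^2,\ yp_i,\ y\nu,\ p_i\nu+\delta^2k_j/N_i\,\}+10\delta y.$$

*Proof:* See Appendix C.

### C. The Three Losses

Let $f_j=F_{l_j}(M^j)/w_j$. By (1), it suffices to find a test with $f_j=O(g^{-e})$. We multiply Lemma 3 by $w_i/w_j$ and sum over $i$, using the fourth bound only for $e=2,3$. The terms containing $\delta$ total $O(g^2\Lambda^5\delta)=o(g^{-3})$, and we omit them. Write $\alpha=j_1-i_1$ and $\beta=j_2-i_2$, so that $y=R^\alpha$.

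**Problem 1.** Here $w_i/w_j=(2R)^{-\alpha}$. Use the bound $yp_i$ when $\alpha\ge0$ and the bound $y^2$ when $\alpha<0$. This gives

$$f_j\le\sum_{i:\,\alpha\ge0}2^{-\alpha}p_i+O(1/R).$$

By (2), these sums total at most $8$ over the $g$ tests. Some test therefore has $f_j=O(1/g)$.

**Problems 2 and 3.** Now $w_i/w_j=R^{\beta-\alpha}4^{-\alpha-\beta}$ and $\nu=c_{ij}R^{\alpha-\beta}$. Layer $i$ contributes at most

$$4^{-\alpha-\beta}\min\{R^{\alpha+\beta},\ p_iR^\beta,\ c_{ij}R^\alpha,\ p_ic_{ij}\}.$$

By (2), the minimum is $O(R^{\min(\alpha,0)+\min(\beta,0)})$. So the layers with $\alpha<0$ or $\beta<0$ contribute $O(1/R)$ in total. The other layers contribute at most $\bar p_j\bar c_j$, where

$$\bar p_j=\sum_{i:\,\alpha,\beta\ge0}2^{-\alpha-\beta}p_i,\qquad\bar c_j=\sum_{i:\,\alpha,\beta\ge0}2^{-\alpha-\beta}c_{ij}.$$

There are $g^{e-1}$ tests and $\sum_j\bar p_j\le16$, so the average of $\bar p_j$ is $O(g^{1-e})$.

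Tests on the same diagonal $j_1-j_2=\text{const}$ use the same summarization and have the same $c_{ij}$. Hence $\bar c_j$ sums to $O(1)$ on each diagonal. There is one diagonal for $e=2$, and there are fewer than $2g$ for $e=3$. In both cases the average of $\bar c_j$ is $O(1/g)$.

By Markov's inequality, some test has both quantities at most three times their averages. Since $R\ge g^3$, this test has $f_j=O(g^{-e})$. Theorem 1 follows. ■

## V. Optimal Navigation

In this section we prove Theorem 2. We take optimal solutions for separate settings and shrink their clusters until they fit into one tree.

### A. Patterns and Sharing

A *family* is a collection of disjoint nonempty node sets, which need not cover the graph. A *pattern* is a family with a set of flows among its members, and its *value* is their total rate. Let $\Phi(k,l)\ge\mathrm{OPT}(k,l)$ be the largest value of a pattern with at most $k$ sets and $l$ flows.

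It suffices to build families $\mathcal A_k$ that contain the sets of good patterns, have fewer than $k$ members, and are *nested*: each set of $\mathcal A_k$ is a union of sets of $\mathcal A_{k+1}$. Adding the uncovered nodes as one more cluster then gives a cluster tree.

*Lemma 4 (Thinning):* Let $2\le k'\le k$ and $1\le l'\le l$. A pattern with at most $k$ sets and $l$ flows has a subpattern with at most $k'$ sets and $l'$ flows that keeps a fraction $\frac12(k'/k)^2(l'/l)$ of its value.

*Lemma 5 (Coloring):* Take $q$ nonnegative weightings, each on nodes or on ordered pairs of distinct nodes. One can 3-color the nodes and declare $O(q)$ of them *wild*, meaning that they have every color, with the following effect. Each weighting has at least $1/18$ of its total on every color or, respectively, on every ordered pair of colors.

*Proof of both lemmas:* See Appendix D.

A *request* is a family $\mathcal S$ with a weighting $\phi$ of its nodes of total one. A *subdivision* of $\mathcal S$ is a family in which each set $S'$ lies inside a *parent* $S\in\mathcal S$. Its *gain* is

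$$\sum_{S'}\phi(S')\sqrt{|S|/|S'|}.$$

Put $Q=L^{13}$. The next lemma takes the following input:

- at most $q\le L^3$ requests, each declared *direct* or *sampled*;
- a list of $B\le L^3$ families $\mathcal S_\beta$, which includes the family of every sampled request;
- a rate $p$ with $L^{-3}\le p\le1/(2B)$;
- at most $L^3$ nonnegative cost functions, each on the sets of one listed family;
- a set $W_0$ of $O(q)$ nodes.

A *scale* is a power of two $s$ with $1\le s\le1/p$.

*Lemma 6 (Sharing):* There are subdivisions $\mathcal H_d$ for every request $d$, and $\mathcal R_{\beta,s}$ for every listed family and scale, with these properties.

(a) For any choice of one scale per listed family, all the sets are pairwise equal or disjoint. Those meeting $W_0$ are singletons. Each set of $\mathcal R_{\beta,s}$ is a union of sets of $\mathcal R_{\beta,2s}$.

(b) $\mathcal H_d$ has at most one set per parent. If $d$ is direct and its sets have at most $\sigma$ nodes, then $\mathcal H_d$ has gain $\Omega(1/\sqrt{\min(q,\sigma)})$.

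(c) If $d$ is sampled and uses $\mathcal S_\beta$, then $|\mathcal H_d|\le Q$. At every scale, $\mathcal H_d\cup\mathcal R_{\beta,s}$ is a subdivision with gain $\Omega(\min(1/\sqrt q,\ p\sqrt s))$.

(d) For each given cost function $c$ on $\mathcal S_\beta$, charge each set of $\mathcal R_{\beta,s}$ the cost of its parent. The total is at most $4ps\sum_Sc(S)+Q\max_Sc(S)$.

*Proof:* See Appendix E.

### B. Solution Framework

We process a list of patterns in three stages. Let $q$ bound the number of patterns and the number of requests in either pass. In each pattern, call the sources of flows *first* and the targets *second*, or the other way around. A link in a flow $(S,T)$ has weight $a_{uv}/\sqrt{|S||T|}$, so these weights sum to the value.

**Separation.** Apply Lemma 5 to the link weights of all patterns, and let $W_0$ be the wild set. Cut first sets down to color 1 and second sets down to color 2. A set playing both roles yields two sets. Each pattern keeps at least $1/18$ of its value, since denominators only shrink.

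**First pass.** Apply Lemma 6 to the families of first sets. Weight each node in proportion to the current weight of its links. Replace each first set by its parts, and each flow by one flow per part. This multiplies the value by the gain.

**Second pass.** Do the same for the second sets of the resulting patterns.

Sets from different passes can meet only in $W_0$, where both are singletons. Thus all final sets are equal or disjoint. A pattern treated as direct in both passes keeps an $\Omega(1/q)$ fraction of its value and acquires no extra flows.

We use two kinds of cost function: the constant one, which counts sets, and the *degree*, which is the number of flows at a set and so counts flows.

Let $\Delta$ be the largest power of two that is at most $L^{1/10}$. Let $\gamma=\Theta(m)$ be a power of two with $\Delta^\gamma>K^2$. A *range* is an interval $[\Delta^a,\Delta^{a+1})$, so at most $\gamma$ ranges are relevant for $k$ or for $l$.

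### C. Problems 2 and 3

We always include, as direct, a pattern attaining $\Phi(2,1)$, and put its two final sets into every $\mathcal A_k$. Since $\Phi(k,l)\le k^2\Phi(2,1)$, this serves $k=3$ with loss $O(q)$.

For $k\ge4$, Lemma 4 lets us assume that $k$ and $l\le k^2$ are powers of two. For $e=2$ only one such $k$ matters. Call $(k,l)$ *sparse* if $l\le Q^2k$, and *dense* otherwise. A dense setting has $k>Q^2$.

**Sparse settings.** We have $\Phi(k,l)=\Phi(k',l)$ for $k'=\min(k,2l)$, and $k'/2\le l\le Q^2k'$. For each $k'$, this leaves at most $z=O(\log L)$ values of $l$.

If $k'<32z$, the single flow above has loss $O(z^2q)$. Otherwise include an optimal pattern for $(k',l)$ as direct. After both passes it has at most $2k'$ sets. Thin it to $\lfloor k'/(16z)\rfloor$ sets, and put these into $\mathcal A_k$ for all $k\ge k'$. The loss is again $O(z^2q)$, and these patterns add at most $k/8$ sets to $\mathcal A_k$.

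Each dense setting will add one request per pass. So $q=O(Lz)$ for $e=2$ and $q=O(L^2)$ for $e=3$. In both cases $z^2q=O(m^e)$.

**Dense settings.** Group these into *boxes* by the ranges of $k$ and $l$. There are at most $\gamma^{e-1}$ boxes. In box $\beta$, choose the dense setting $(k_\beta,l_\beta)$ that maximizes $\Phi(k,l)/k$, and include an optimal pattern for it. Put

$$p=\frac1{128\gamma^{e-1}},\qquad s_\beta(k)=\gamma^{e-2}\,\frac{k}{k_\beta}.$$

For $e=2$ we have $s_\beta(k)=1$. For $e=3$ and $k$ in the range of the box, $s_\beta(k)$ is a scale because $\gamma\ge\Delta$. In both cases $s=s_\beta(k)$ satisfies $ps\le\Delta/(128\gamma)$ and $p\sqrt s\le1/\sqrt q$.

Each dense $(k,l)$ in the box makes one sampled request per pass on this pattern, and uses scale $s_\beta(k)$. By Lemma 6(c), its final value is

$$\Omega(p^2s)\,\Phi(k_\beta,l_\beta)=\Omega(\gamma^{-e})\,\frac{k}{k_\beta}\,\Phi(k_\beta,l_\beta)\ge\Omega(m^{-e})\,\Phi(k,l).$$

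The flow budget is respected. Initially there are at most $\Delta l$ flows, and degrees are at most $\Delta k$. By (b)–(d), the first pass leaves at most $4psk_\beta+2Q\le k$ first sets and at most $4ps\Delta l+2Q\Delta k\le l$ flows. The second pass then leaves at most $4psl+2Qk\le l$ flows.

**Assembly.** For $k>Q^2$, add to $\mathcal A_k$ the $\mathcal H_d$ of all sampled requests. For each box whose $k$-range starts at or below $k$, let $\kappa_\beta$ be the largest power of two in that range not exceeding $k$. Add $\mathcal R_{\beta,s_\beta(\kappa_\beta)}$ from both passes.

By (d), each of these last families has at most $\kappa_\beta/(32\gamma)+Q$ sets. Since $\sum_\beta\kappa_\beta\le2\gamma k$, the additions number at most $k/8+O(L^2Q)\le k/4$. Thus $|\mathcal A_k|=2$ for $k<32z$, and $|\mathcal A_k|\le2+3k/8<k$ otherwise. The families are nested by (a). This proves Theorem 2 for $e=2,3$.

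### D. Problem 1

Write $\Phi(l)=\Phi(2l,l)$. For powers of two $l\le K$, we build nested families $\mathcal B_l$ with $O(l)$ sets and $|\mathcal B_1|\le2$. Each will support a pattern with at most $5l$ flows and value $\Omega(\Phi(l)/m)$.

This suffices. Take $\mathcal A_k=\mathcal B_l$ for the largest $l\le k$ with $|\mathcal B_l|<k$. Then $l=\Omega(k)$, and $\mathrm{OPT}(k,2k)\le(2k/l)\Phi(l)$. The best $2k$ flows keep at least $2/5$ of the pattern's value.

Let $l_0$ be the least power of $\Delta$ above $Q^3$. For each power of two $l<l_0$, include an optimal pattern as direct. In each later range $\beta$, choose the power of two $l_\beta$ that maximizes $\Phi(l)/\sqrt l$, and include an optimal pattern for it. We have $q=O(m)$, so the settings below $l_0$ are served.

Consider the pattern for $l_\beta$. Divide its flows according to whether their target receives at most $\sqrt{l_\beta}$ flows. The other class has at most $\sqrt{l_\beta}$ targets, so each source sends at most $\sqrt{l_\beta}$ of its flows. Keep the more valuable class, and orient it so that second sets have degree at most $\sqrt{l_\beta}$. After separation there are two cases.

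**Small second sets.** Suppose flows whose second set has fewer than $\Delta$ nodes carry at least half the value. Keep the best $l_\beta^-$ of these flows, where $l_\beta^-$ is the start of the range, and treat the pattern as direct.

Keeping these flows loses $O(\Delta)$. By (b), the two passes lose $O(\sqrt m)$ and $O(\sqrt\Delta)$. Also $\Phi(l)\le\sqrt\Delta\,\Phi(l_\beta)$ throughout the range. The total loss is $O(\Delta^2\sqrt m)=O(m)$.

**Large second sets.** Otherwise keep the flows whose second set has at least $\Delta$ nodes. Split each such set into $\Delta$ nearly equal parts. The pattern now has value $\Omega(\sqrt\Delta\,\Phi(l_\beta))$ and at most $l^+=\Delta l_\beta$ flows, and the degree bound still holds.

Make it direct in the first pass and sampled in the second, with $p=1/(2\gamma)$. For $l$ in the range use $s=l/(pl^+)$, which is a scale because $\Delta^{-2}\le l/l^+\le1$. The resulting value is

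$$\Omega\left(\sqrt\Delta\,\Phi(l_\beta)\cdot\frac1{\sqrt m}\cdot\sqrt{\frac{l}{ml^+}}\right)\ge\Omega\left(\frac{\Phi(l)}m\right).$$

By (b)–(d), the number of flows is at most $4psl^++2Q\sqrt{l_\beta}\le5l$.

**Assembly.** Let $\mathcal B_l$ consist of the endpoints of all flows in the following patterns: those for powers of two below $l_0$ and at most $l$, and one for each later range starting at or below $l$. For such a range, take the pattern that serves its largest power of two not exceeding $l$. The flow counts form a geometric sum, so $|\mathcal B_l|=O(l)$. The families are nested by (a). Theorem 2 follows. ■

## VI. Conclusion

With a limited number of displayed flows, nesting the clusters, filtering after clustering, and doing both lose the first, second and third power of $\log K/\log\log K$ in the worst case. No replacement for the spectral step of TOPIC can remove these factors while keeping its design, and the design forces no larger loss.

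The bounds are asymptotic, and they do not contradict the good behavior observed on citation data. Our constructions start from optimal static patterns, so they do not give efficient algorithms.

## Appendix A: Proof of Lemma 1

Let the entries of $G$ be independent, each equal to one with probability $E/N^2$. Property (i) holds with probability $1-o(1)$ by matrix Bernstein, because $\sqrt{(N/E)\log N}=o(\delta^2)$.

The sum in (ii) is monotone and bilinear in $P,P'$. Each of these matrices is entrywise at most a doubly stochastic matrix. By Birkhoff's theorem, it suffices to treat two permutation matrices. Together they define a permutation $\tau$ of the $N^2$ cells. The sum counts the cells $x$ with $\tau x\ne x$ and $G_x=G_{\tau x}=1$.

The pairs $(x,\tau x)$ lie along cycles, so they split into three classes of mutually disjoint pairs. The count in each class is binomial with mean at most $E^2/N^2=o(\delta^2E)$. It exceeds $\delta^2E/3$ with probability at most $2^{-\delta^2E/3}$. Since $\delta^2E\ge N_0^{1.3}$ and $N\le N_0^{1.001}$, a union bound over the $3(N!)^2$ classes completes the proof. ■

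## Appendix B: Proof of Lemma 2

Fix a side and a cluster $C$ of the finest $M^j$. It lies inside one cluster at each test. In any cluster, at most $\delta^{-2}$ labels of layer $i$ have share above $\delta^2$. Hence the nodes of $C$ aligned with layer $i$ have their labels in a list of size at most $g^2\delta^{-2}$, which depends only on $C$ and $i$.

For three distinct layers, 3-wise independence shows that at most $(g^2\delta^{-2}\Lambda/N_0)^3n_0$ nodes of the side have labels in all three lists. There are at most $g^6$ triples and at most $K\le16N_0^2$ choices of $C$. The total is at most $16g^{12}\Lambda^3N_0^{-0.4}n_0\le\delta^2n_0$. ■

## Appendix C: Proof of Lemma 3

Write $N,E,G$ for $N_i,E_i,G_i$. Fix node sets $U,U'$. For a cluster $S\subseteq V_1$ of $M^j$, define $x_S\in\mathbb R^N$ by

$$x_S(a)=\frac{|\{v\in S\cap U:X_i(v)=a\}|}{\sqrt{|S|\,n_0/N}}.$$

Define $x_T$ for clusters $T\subseteq V_2$ in the same way, using $U'$. The links from $U$ to $U'$ contribute $x_S^\top Gx_T/E$ to $r(S,T)$.

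Put $P=\sum_Sx_Sx_S^\top$ and $P'=\sum_Tx_Tx_T^\top$. Each label has $n_0/N$ nodes per side. Therefore $P$ and $P'$ have row and column sums at most one, and

$$\|x_S\|^2\le\frac{|S\cap U|}{|S|},\qquad\|x_S\|^2\le\frac N{n_0}\sum_{v\in S\cap U}\pi_{ij}(v).\tag{3}$$

The same bounds hold for $x_T$.

Expand $(x_S^\top Gx_T)^2=d(S,T)+b(S,T)$, where

$$d(S,T)=\sum_{a,a'}G_{aa'}\,x_S(a)^2x_T(a')^2\le1$$

and $b(S,T)\ge0$ collects the cross terms. Lemma 1(ii) gives $\sum_{S,T}b(S,T)\le\delta^2E$. Lemma 1(i), applied to the diagonals of $P$ and $P'$, gives

$$\sum_{S,T}d(S,T)\le\frac E{N^2}\operatorname{tr}P\operatorname{tr}P'+\delta^2E.$$

Now use $\sqrt{d+b}\le\sqrt d+\sqrt b$ and Cauchy–Schwarz. The contribution to any $l_j=y^2E$ flows is at most

$$\min\left\{y^2,\ \frac yN\sqrt{\operatorname{tr}P\operatorname{tr}P'}\right\}+2\delta y.\tag{4}$$

Split the links into three classes: those starting outside $U_i$, those from $U_i$ to its complement, and those within $U_i$. By Lemma 2, $\sum_{v\notin U_i}\pi_{ij}(v)\le2\delta^2n_0$ on each side. For each of the first two classes, (3) therefore bounds one trace by $2\delta^2N$, while the other is at most $N$. By (4), each of these classes contributes at most $4\delta y$.

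For the third class take $U=U'=U_i$. By (3), both traces are at most $N\min(p_i,\nu)$. Then (4) gives the first three bounds of the lemma.

For the fourth bound, sum over all flows. Put $x=\sum_Sx_S$ and $x'=\sum_Tx_T$. The matrix with columns $x_S$ has squared norm $\|P\|\le1$, so $\|x\|^2\le k_j$. Cauchy–Schwarz gives

$$\mathbf 1^\top x=\sqrt{N/n_0}\,\sum_S\frac{|S\cap U_i|}{\sqrt{|S|}}\le N\sqrt{p_i\nu}.$$

The same bounds hold for $x'$. Lemma 1(i) now yields $x^\top Gx'/E\le p_i\nu+\delta^2k_j/N$. ■

## Appendix D: Proofs of Lemmas 4 and 5

*Lemma 4.* If there are more than $k'$ sets, keep $k'$ of them at random. Each flow survives with probability at least $k'(k'-1)/(k(k-1))\ge\frac12(k'/k)^2$. Fix an outcome that is at least as good as the average, and keep its $l'$ largest flows. ■

*Lemma 5.* Color the nodes independently and uniformly. Fix a weighting of total one, and a prescribed color or pair of colors. Define the degree of a node as the weight of the items containing it. The degrees sum to at most two.

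Make the $t$ nodes of highest degree wild. The remaining degrees are at most $2/t$, so their squares sum to at most $4/t$. The weight on the prescribed colors has mean at least $1/9$. By bounded differences, it is below $1/18$ with probability $\exp(-\Omega(t))$. The least sufficient $t\ge1$ therefore has expectation $O(1)$.

There are at most $9q$ prescriptions, so for some coloring these values of $t$ sum to $O(q)$. Take the union of the corresponding wild sets. Extra wild nodes can only increase the retained weights. ■

## Appendix E: Proof of Lemma 6

Put $\eta=L^{-10}$. Call a set in a listed family *heavy* if some request gives it weight above $\eta$, and *light* otherwise. Each listed family has at most $q/\eta\le Q$ heavy sets.

If a sampled request has at least half its weight on heavy sets, restrict it to those sets, renormalize, and treat it as direct. Call the remaining sampled requests *diffuse*, and give them $\mathcal H_d=\emptyset$.

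For a direct request, let the *head* $v_S$ be a node of maximum weight in $S$. Put $\psi(v_S)=\phi(v_S)\sqrt{|S|}$. Its total $\Psi$ is at least $1/\sqrt\sigma$.

Apply Lemma 5 to $\phi$ and $\psi$ for every direct request, and to the light part of $\phi$ for every diffuse request. Let $W$ be the union of $W_0$ and the new wild set. Put $h=q+|W|=O(q)$.

**Direct requests.** If $\Psi\ge1/(36\sqrt h)$, let $\mathcal H_d$ consist of the heads of color 1, as singletons. The gain is at least $\Psi/18$, which proves (b) in this case.

Otherwise $\sigma>q$. Moreover, any node set with at most $h$ nodes in each $S$ has weight at most

$$\sum_S\min(h,|S|)\,\phi(v_S)\le\sqrt h\,\Psi<1/36.\tag{5}$$

In each $S$, list the color-2 nodes outside $W$ by decreasing weight. Cut the list into consecutive blocks of $q$ nodes, of which the last may be short. Across all requests, each node belongs to at most $q$ blocks. By Hall's theorem, all full blocks have distinct representatives.

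Let $S'$ be the set of representatives of the full blocks of $S$, so $|S'|\le|S|/q$. The nonempty sets $S'$ form $\mathcal H_d$. Each representative weighs at least $1/q$ of the following block. By (5), $W$ and the first blocks together weigh less than $1/36$. Hence

$$\sum_S\phi(S')\ge\frac1q\left(\frac1{18}-\frac1{36}\right),$$

and the gain is at least $1/(36\sqrt q)$. This proves (b), and also (c) for requests that are not diffuse.

**Sampling.** Let $Z$ be the set of color-3 nodes outside $W$. *Select* each light set of each listed family independently with probability $p$. Give each node an independent uniform $\theta_v\in[0,1]$.

The *core* of a selected set $S$ consists of the nodes $v\in S\cap Z$ that have $\theta_v>1/2$ and lie in no selected set of another listed family. Halve each core repeatedly, as evenly as possible. Let $\mathcal R_{\beta,s}$ contain:

- the nonempty parts obtained after $\log s$ rounds of halving the cores in $\mathcal S_\beta$;
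- the singletons $\{v\}$ with $v\in S\cap Z$, for light $S\in\mathcal S_\beta$, such that $\theta_v\le ps/(2|S|)$.

Distinct cores are disjoint, and they avoid these singletons because $ps\le1$. The $\mathcal H_d$ avoid $Z$, and only their singletons can meet $W$. As $s$ doubles, parts split and singletons persist. This proves (a).

**Gain of a diffuse request.** Fix a scale $s$. For $v\in S\cap Z$ with $S$ light, define $Y_v$ as follows.

- If $|S|\ge s$, let $Y_v=\sqrt{s/2}$ when $v$ lies in the core of $S$.
- If $|S|<s$, let $Y_v=\sqrt{|S|}$ when $\theta_v\le ps/(2|S|)$.
- In all other cases let $Y_v=0$.

When $|S|\ge s$, the parts of the core have at most $2|S|/s$ nodes. So the gain is at least $\sum_v\phi(v)Y_v$.

A node of $S\cap Z$ lies in the core with probability at least $\frac p2(1-p)^{B-1}\ge p/4$. In both cases, therefore, $\mathbb EY_v\ge p\sqrt s/6$ and $Y_v\le\sqrt s$. The nodes under consideration have total weight at least $1/36-|W|\eta\ge1/40$. Thus the sum has mean at least $p\sqrt s/240$.

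Changing the selection of a light set $S$, in any listed family, changes the sum by at most $\sqrt s\,\phi(S)$. Changing $\theta_v$ changes it by at most $\sqrt s\,\phi(v)$, and only if $v$ lies in a light set. All these weights are at most $\eta$, so the squared changes total at most $s\eta(B+1)$. The sum falls below half its mean with probability at most

$$\exp\big(-\Omega(p^2/(B\eta))\big)\le\exp(-\Omega(L)).$$

**Costs.** Fix a cost function and a scale, and put $c^*=\max_Sc(S)$, which we may assume is positive. Charge $s\,c(S)$ for each selected set and $c(S)$ for each singleton inside $S$. This bounds the cost of $\mathcal R_{\beta,s}$ by a sum of independent terms in $[0,sc^*]$.

The sum has mean $\mu\le2ps\sum_Sc(S)$ and variance at most $\mu sc^*$. By Chebyshev's inequality, it exceeds $2\mu+Qc^*$ with probability at most

$$\frac{\mu sc^*}{(\mu+Qc^*)^2}\le\frac s{4Q}\le L^{-10}.$$

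There are $O(L^3\log L)$ gain and cost conditions in total. Some outcome satisfies all of them, which proves (c) and (d). ■
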